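\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\providecommand{\coloneqq}{\mathrel{\mathop:}=}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Global Rate of the Method of Ellipcenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Bello-Cruz proved that the plane-search Method of
Ellipcenters, applied to an $L$-smooth, $\mu$-strongly convex function,
multiplies the optimality gap by at most
$\rho^2-\sin^2\theta_k/(4\kappa^2)$ per iteration.
Here $\kappa=L/\mu$, $\rho=(\kappa-1)/(\kappa+1)$, and $\theta_k$ is
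the angle formed by the two gradients that define the plane.
That proof invokes the tight rate of steepest descent, which rests on a
computer-found combination of interpolation inequalities.
We give a self-contained proof that needs no such combination.
The gradient step of size $2/(L+\mu)$ contracts distances by $\rho$,
and a telescoping sum shows that it therefore contracts the optimality
gap by $\rho^2$.
The theorem follows in a few lines, with $4\kappa^2$ improved to
$(\kappa+1)^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Behling, Corr\^ea Aquines, Ferreira Zanatta, and Guigues~\cite{ME2025}
designed the Method of Ellipcenters (ME) for strongly convex quadratics.
An iteration uses the gradients at the current point $x^k$ and at its
companion $y^k$, the other point of the steepest descent ray where the
objective has the same value.
The method has been extended in two ways to an $L$-smooth,
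$\mu$-strongly convex function $f$.
The extension in~\cite{BCFG2026} searches a half-line of ellipse
centers.
Our subject is the extension of Bello-Cruz~\cite{BC2026}, in which
$x^{k+1}$ minimizes $f$ over
$x^k+\operatorname{span}\{\nabla f(x^k),\nabla f(y^k)\}$.
Its main guarantee \cite[Theorem~4.2]{BC2026} is
\begin{align}\label{eq:BC}
  f(x^{k+1})-f^*
  \leq\Bigl(\rho^2-\frac{\sin^2\theta_k}{4\kappa^2}\Bigr)
  \bigl(f(x^k)-f^*\bigr),
  \qquad
  \kappa\coloneqq\frac{L}{\mu},
  \quad
  \rho\coloneqq\frac{\kappa-1}{\kappa+1},
\end{align}
where $f^*=\min f$ and $\theta_k$ is the angle between
$\nabla f(x^k)$ and $\nabla f(y^k)$.

The difficult part of~\eqref{eq:BC} is the term $\rho^2$.
In~\cite{BC2026} it is imported from the theorem of de Klerk, Glineur,
and Taylor on exact line search~\cite[Theorem~1.2]{deKlerk2017}.
We prove the whole of~\eqref{eq:BC} from the definitions, in two steps.
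Let $Tx\coloneqq x-\frac{2}{L+\mu}\nabla f(x)$.
\begin{enumerate}
  \item The map $T$ contracts distances by $\rho$, a textbook fact, and
    hence also gradient norms.
    The slope of $f\circ T$ is thus at most $\rho^2$ times the slope of
    $f$.
    Summing along a descent path of $f$ gives
    $f(Tx)-f^*\leq\rho^2(f(x)-f^*)$ (Proposition~\ref{prop:gap}).
  \item The midpoint of $Tx^k$ and $Ty^k$ is a candidate in the plane
    search.
    Its value gives~\eqref{eq:BC} with the larger correction
    $\sin^2\theta_k/(\kappa+1)^2$ (Theorem~\ref{thm:global}).
\end{enumerate}

\paragraph{Relation to earlier proofs.}
The inequality in the first step is known
\cite[Theorem~4.2]{deKlerk2017}, \cite[Theorem~3.3]{Taylor2018}; our
contribution is its proof.
The argument of~\cite{deKlerk2017} adds three interpolation
inequalities and two line search conditions, with weights inferred from
numerical solutions of a semidefinite program, and writes the remainder
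as a sum of two squares.
The elementary analysis of Uschmajew and Vandereycken~\cite{UV2022}
takes the inequality as its input.
The simplest earlier proof that we know is that of Berg Thomsen,
Upadhyaya, Goujaud, Dieuleveut, and
Taylor~\cite[Theorem~1]{Thomsen2026}, who reduce the certificate to
three weighted interpolation inequalities and one square.
The proof below uses no interpolation inequality, and there are no
weights to find and no quadratic identity to expand.

Several ideas are borrowed.
Comparing two functions through their slopes along a descent curve is a
standard device in the work on determination of functions by their
slopes~\cite{Boulmezaoud2018,PerezAros2021,Daniilidis2021}; to our
knowledge it has not been applied to the pair $f\circ T$ and $\rho^2f$.
The contraction of gradient norms appears in~\cite{Taylor2018}.
Cortild and Ketels~\cite{Cortild2026} use gradient curves in a different
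way to obtain tight rates under the Polyak--\L{}ojasiewicz inequality,
for ranges of step sizes that exclude $2/(L+\mu)$.
Finally, the midpoint argument in the second step is
Bello-Cruz's~\cite{BC2026}.
We apply it to two fixed steps instead of two exact line searches, which
removes the need to estimate a step length and improves the constant.

Sections~\ref{sec:prelim} and~\ref{sec:method} recall the standard facts
and the algorithm.
The two steps are carried out in Section~\ref{sec:global}, and
Section~\ref{sec:conclusion} comments on what the proof uses.

\section{Preliminaries}\label{sec:prelim}

We fix $0<\mu<L$ and $f\in\mathcal{F}_{\mu,L}(\R^n)$.
This means that $f:\R^n\to\R$ is differentiable, $\nabla f$ is
$L$-Lipschitz, and $f-\frac{\mu}{2}\norm{\cdot}^2$ is convex, the norm
being Euclidean.
Let $x^*$ be the minimizer of $f$, let $f^*\coloneqq f(x^*)$, and let
$\kappa$ and $\rho$ be as in~\eqref{eq:BC}.
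Both statements in this section are classical (see, for
example,~\cite[Section~2.1]{Nesterov2004}); we include their proofs for
completeness.

\begin{proposition}[Standard inequalities]\label{prop:standard}
Any two points $x,y\in\R^n$ satisfy
\begin{align}
  \frac{\mu}{2}\norm{y-x}^2
  &\leq f(y)-f(x)-\ip{\nabla f(x)}{y-x}
  \leq\frac{L}{2}\norm{y-x}^2,
  \label{eq:sandwich}\\
  2\mu\,(f(x)-f^*)&\leq\norm{\nabla f(x)}^2,
  \label{eq:PL}\\
  f\Bigl(\frac{x+y}{2}\Bigr)
  &\leq\frac{f(x)+f(y)}{2}-\frac{\mu}{8}\norm{x-y}^2.
  \label{eq:midpoint}
\end{align}
\end{proposition}

\begin{proof}
The lower bound in~\eqref{eq:sandwich} says that
$f-\frac{\mu}{2}\norm{\cdot}^2$ lies above its tangent planes, and the
upper bound comes from integrating $\nabla f$ along $[x,y]$.
The lower bound implies $f(y)\geq f(x)-\norm{\nabla f(x)}^2/(2\mu)$ for
every $y$, whence~\eqref{eq:PL}.
Using it from the base point $(x+y)/2$ to each of $x$ and $y$, and
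averaging, gives~\eqref{eq:midpoint}.
\end{proof}

\begin{lemma}[Contraction of distances]\label{lem:contraction}
For $s>0$, the map $T_sx\coloneqq x-s\nabla f(x)$ is Lipschitz with
constant $q(s)\coloneqq\max\{\lvert1-s\mu\rvert,\lvert1-sL\rvert\}$.
\end{lemma}

\begin{proof}
If $f$ is $C^2$, then by~\eqref{eq:sandwich} the symmetric Jacobian
$I-s\nabla^2f(x)$ has its eigenvalues in $[1-sL,1-s\mu]$, so its norm is
at most $q(s)$.
In general, convolve $f$ with a smooth probability density supported in
the ball of radius $\varepsilon$ about $0$.
The resulting function $f_\varepsilon$ is smooth and, as an average of
translates of $f$, satisfies~\eqref{eq:sandwich}.
Thus $I-s\nabla f_\varepsilon$ is $q(s)$-Lipschitz, and so is its
pointwise limit $T_s$ as $\varepsilon\to0$.
\end{proof}

Every $T_s$ fixes $x^*$, and $q(s)<1$ for $0<s<2/L$.
We set $\gamma\coloneqq2/(L+\mu)$ and $T\coloneqq T_\gamma$.
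Since $q(\gamma)=\rho$,
\begin{align}\label{eq:T}
  \norm{Tx-Ty}\leq\rho\,\norm{x-y}
  \qquad\text{for all }x,y\in\R^n.
\end{align}

\section{The method}\label{sec:method}

Starting from any $x^1\in\R^n$, the algorithm of~\cite{BC2026} repeats
the following steps for $k=1,2,\dots$

\medskip
\noindent\textbf{Algorithm ME.}

\smallskip
\noindent\textbf{Step~1.}
Let $v^k\coloneqq\nabla f(x^k)$, and stop if $v^k=0$.

\smallskip
\noindent\textbf{Step~2.}
Let $y^k\coloneqq x^k-t_kv^k$, where $t_k>0$ is such that
$f(y^k)=f(x^k)$, and let $w^k\coloneqq\nabla f(y^k)$.

\smallskip
\noindent\textbf{Step~3.}
Let $x^{k+1}$ minimize $f$ over
$\Pi_k\coloneqq x^k+\operatorname{span}\{v^k,w^k\}$.

\medskip
These steps are well defined.
The function $t\mapsto f(x^k-tv^k)$ is strictly convex, has negative
derivative at $0$, and tends to $+\infty$, so it returns to the value
$f(x^k)$ at exactly one $t_k>0$.
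Strong convexity gives a unique minimizer on $\Pi_k$, whether this set
is a plane or a line.
The point $y^k$ is not optimal, so $w^k\neq0$ and the angle
$\theta_k\in[0,\pi]$ between $v^k$ and $w^k$ is defined.

\section{Global convergence}\label{sec:global}

\subsection{From distances to function values}\label{sec:gap}

We descend from a point $u$ to $x^*$ by very short gradient steps and
follow the image of this path under $T$, which runs from $Tu$ to $x^*$.
At each step we compare the decrease of $f$ on the two paths.

\begin{proposition}[Contraction of the gap]\label{prop:gap}
For every $u\in\R^n$,
\begin{align}\label{eq:gap}
  f(Tu)-f^*\leq\rho^2\,\bigl(f(u)-f^*\bigr).
\end{align}
\end{proposition}

\begin{proof}
Since $\gamma\nabla f(z)=z-Tz$ for every $z$, inequality~\eqref{eq:T} at
the pair $(z,Tz)$ reads
\begin{align}\label{eq:grad}
  \norm{\nabla f(Tz)}\leq\rho\,\norm{\nabla f(z)}.
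\end{align}
Fix $0<s<2/L$, and let $u_0\coloneqq u$ and
$u_{j+1}\coloneqq u_j-s\nabla f(u_j)$.
By Lemma~\ref{lem:contraction}, $u_j\to x^*$, and hence $Tu_j\to x^*$.
For each $j\geq0$,
\begin{align*}
  f(Tu_j)-f(Tu_{j+1})
  &\leq\norm{\nabla f(Tu_j)}\,\norm{Tu_j-Tu_{j+1}}
  &&\text{by convexity,}\\
  &\leq\rho^2s\,\norm{\nabla f(u_j)}^2
  &&\text{by~\eqref{eq:grad} and~\eqref{eq:T},}\\
  &\leq\frac{\rho^2}{1-Ls/2}\,\bigl(f(u_j)-f(u_{j+1})\bigr)
  &&\text{by the upper bound in~\eqref{eq:sandwich}.}
\end{align*}
Both sides telescope when summed over $j$, which gives
$f(Tu)-f^*\leq\frac{\rho^2}{1-Ls/2}(f(u)-f^*)$.
Now let $s\to0$.
\end{proof}

\begin{remark}[Steepest descent]\label{rem:sd}
An exact line search from $u$ does at least as well as $Tu$,
so~\eqref{eq:gap} implies \cite[Theorem~1.2]{deKlerk2017}.
The same proof, with $T_h$ and $q(h)$ in place of $T$ and $\rho$, gives
the factor $q(h)^2$ for a gradient step of any size $h>0$.
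This recovers the smooth case of~\cite[Theorem~3.3]{Taylor2018}.
\end{remark}

\subsection{The global rate}\label{sec:rate}

\begin{theorem}[Global linear rate]\label{thm:global}
If $0<\mu<L$ and $f\in\mathcal{F}_{\mu,L}(\R^n)$, then every iteration
of Algorithm~ME with $\nabla f(x^k)\neq0$ satisfies
\begin{align}\label{eq:global}
  f(x^{k+1})-f^*
  \leq\Bigl(\rho^2-\frac{\sin^2\theta_k}{(\kappa+1)^2}\Bigr)
  \bigl(f(x^k)-f^*\bigr).
\end{align}
In particular, \eqref{eq:BC} holds.
\end{theorem}

\begin{proof}
Let $\Delta\coloneqq f(x^k)-f^*=f(y^k)-f^*$.
The line $x^k+\R v^k$ contains $Tx^k$ and $y^k$, and the point
$Ty^k=y^k-\gamma w^k$ is at distance $\gamma\norm{w^k}\sin\theta_k$ from
it.
Together with~\eqref{eq:PL} at $y^k$, this gives
\begin{align}\label{eq:sep}
  \norm{Tx^k-Ty^k}^2
  \geq\gamma^2\norm{w^k}^2\sin^2\theta_k
  \geq2\mu\gamma^2\Delta\sin^2\theta_k.
\end{align}
By Proposition~\ref{prop:gap}, the gap at each of $Tx^k$ and $Ty^k$ is
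at most $\rho^2\Delta$.
Their midpoint $m^k$ belongs to $\Pi_k$, so \eqref{eq:midpoint}
and~\eqref{eq:sep} give
\begin{align*}
  f(x^{k+1})-f^*
  \leq f(m^k)-f^*
  \leq\rho^2\Delta-\frac{\mu^2\gamma^2}{4}\,\Delta\sin^2\theta_k.
\end{align*}
As $\mu\gamma/2=1/(\kappa+1)$, this is~\eqref{eq:global}.
It implies~\eqref{eq:BC} because $\kappa+1<2\kappa$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The proof accounts for the square in $\rho^2$: one factor $\rho$ comes
from the shorter steps on the image path, and the other from the smaller
gradients along it.
As in~\cite{BC2026}, neither second derivatives of $f$ nor linear
independence of $v^k$ and $w^k$ is assumed.

Step~3 enters only through $f(x^{k+1})\leq f(m^k)$, and the point
$m^k=\frac12(x^k+y^k)-(v^k+w^k)/(L+\mu)$ is explicit.
When $L+\mu$ is known, \eqref{eq:global} therefore also holds for any
inexact plane search that starts at $m^k$ and does not increase $f$.
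We do not claim that~\eqref{eq:global} is sharp.
The computations in~\cite[Section~4.3]{BC2026} suggest a worst-case
factor below $\rho^2$ even for parallel gradients, and our argument does
not settle that question.

\end{document}
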